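# A Short Regret Analysis for Learning Linear Mixture Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the main theorem of Min, He, Wang and Gu (2022): their algorithm LEVIS learns a linear mixture stochastic shortest path (SSP) with regret $\tilde O(dB_\star^{1.5}\sqrt{K/c_{\min}})$. Here $K$ counts episodes, $d$ is the feature dimension, $B_\star$ bounds the optimal value, and $c_{\min}>0$ is the smallest cost. The algorithm, its confidence radius and the assumptions are unchanged. The proof rests on Hoeffding's lemma and the inequality $1+\operatorname{tr}M\le\det(I+M)$. It needs neither a concentration theorem for vector-valued martingales nor an interval decomposition. The same method also proves their regret bound for the Bernstein-type algorithm LEVIS⁺.

## 1 Introduction

In an SSP problem, an agent pays a cost at every step until it arrives at a goal. A poor policy may never arrive, so a regret analysis must control the duration of the interaction along with the estimation error.

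Min et al. (2022) obtained the first sublinear regret bound for SSPs whose transition kernel is a linear mixture. Their proof cuts time into intervals at every policy update and at the end of every episode. It then uses four tools:

1. the self-normalized inequality of Abbasi-Yadkori et al. (2011), applied epoch by epoch to an auxiliary truncated regression;
2. a comparison between the norms of the current and the last-updated Gram matrices;
3. the elliptical potential lemma with clipped widths;
4. an anytime Azuma inequality.

We prove the same theorem with less. Our contributions are the following.

- **Each epoch is bounded directly.** If the last step of an epoch is set aside, the update test has not yet fired. This alone forces the squared confidence widths of the other steps to sum to less than $1$. Tools 2 and 3 and the intervals are then unnecessary.
- **One scalar tail bound handles all the randomness.** With the Sherman–Morrison formula, it replaces tools 1 and 4, and it is sharp enough for the original radius. The auxiliary regression disappears.
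- **The method extends to LEVIS⁺.** There it also removes the cost-based intervals, the optional stopping argument and one of the three confidence sets.

Section 7 contains the entire proof of the main theorem. Appendix A is needed only for LEVIS⁺.

**Notation.** We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and $[n]=\{1,\dots,n\}$. The projection of a number $u$ onto $[a,b]$ is $[u]_{[a,b]}$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides logarithmic factors.

## 2 Related Work

**Online learning in SSP.** Interval decompositions are used in the tabular analyses of Rosenberg et al. (2020) and Tarbouriech et al. (2021). The latter also bounds total variance by telescoping squared values, as we do in Appendix A. Vial et al. (2022) stress that the number of steps cannot be assumed finite, and we follow them in first bounding the regret of finite prefixes.

For linear mixture SSPs, Chen et al. (2022) and Di et al. (2023) obtain better rates with different algorithms. The former combine a finite-horizon reduction with Bernstein-type confidence sets, and the latter add a hierarchy of moment estimators to LEVIS⁺. The simplest earlier proof we know for LEVIS is the original one. We keep its optimistic framework, and Lemma 7.3 repeats its planning argument.

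**Linear function approximation.** Our individual devices have precedents. The one-step recursion for the least squares error goes back to Lai and Wei (1982), and is used by Dani et al. (2008) and Zhou et al. (2021). Offsetting a martingale by squared prediction errors underlies the confidence sets of Abbasi-Yadkori et al. (2012). Zanette et al. (2021) compare a trace with a determinant to analyze lazy updates, and Cortes et al. (2026) also sum squared widths epoch by epoch. Our contribution is the shorter regret proof obtained by combining these devices.

## 3 Preliminaries

**Stochastic shortest path.** We have finite state and action sets, a transition kernel $\mathbb P$, a known cost $c(s,a)\in[0,1]$, an absorbing cost-free goal $g$, and an initial state $s_{\rm init}\ne g$. Write $\mathbb PV(s,a)=\sum_{s'}\mathbb P(s'|s,a)V(s')$.

**Assumption 3.1 (linear mixture).** $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$, where $\phi$ is known and $\theta^*\in\mathbb R^d$ satisfies $\|\theta^*\|_2\le\sqrt d$. Whenever $0\le V\le b$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most $b\sqrt d$.

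**Assumption 3.2 (proper policy, positive costs).** Some stationary policy reaches $g$ in finite expected time from every state. Moreover $c(s,a)\ge c_{\min}>0$ for $s\ne g$.

Under Assumption 3.2, the optimal cost-to-go $V^\star$ is finite, vanishes at $g$, and satisfies $V^\star(s)=\min_a\{c(s,a)+\mathbb PV^\star(s,a)\}$ (Bertsekas and Tsitsiklis, 1991). Let $B_\star=\max\{1,\max_sV^\star(s)\}$. The agent knows a bound $B\ge B_\star$.

**Learning objective.** Number the steps of all $K$ episodes consecutively, and let $T\le\infty$ be their total number. At step $t$ the agent plays $a_t$ in state $s_t$, pays $c_t=c(s_t,a_t)$, and observes $s'_t\sim\mathbb P(\cdot|s_t,a_t)$. If $s'_t=g$, the episode ends and $s_{t+1}=s_{\rm init}$. Otherwise $s_{t+1}=s'_t$. With $C_n=\sum_{t\le n}c_t$, the regret is
$$R_K=C_T-KV^\star(s_{\rm init}).$$
We write $\mathbb E_t$ for expectation given the history through $(s_t,a_t)$. A quantity indexed by $t$ is *predictable* if this history determines it.

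## 4 The Algorithm with Hoeffding-type Bonus

We recall LEVIS, with the cost perturbation set to zero as in the theorem. Initially $j=t_0=0$, $\Sigma_0=\lambda I$, $\hat\theta_0=0$, and $Q_0(s,a)=V_0(s)=\mathbf 1\{s\ne g\}$. Step $t$ has three parts.

1. Play $a_t\in\arg\min_aQ_j(s_t,a)$.
2. With $x_t=\phi_{V_j}(s_t,a_t)$ and $y_t=V_j(s'_t)$, set
$$\Sigma_t=\Sigma_{t-1}+x_tx_t^\top,\qquad \hat\theta_t=\Sigma_t^{-1}\sum_{i\le t}x_iy_i.\tag{1}$$
3. If $\det\Sigma_t\ge2\det\Sigma_{t_j}$ or $t\ge2t_j$, increase $j$ by one and set $t_j=t$. Then compute $Q_j,V_j$ by running DEVI on $\mathcal C_j=\{\theta:\|\theta-\hat\theta_t\|_{\Sigma_t}\le\beta_t\}$.

*Epoch* $j$ consists of the steps played with $Q_j$, and begins at step $t_j+1$. Epoch $0$ is the single step $t=1$.

**The DEVI subroutine.** Let $\mathcal B$ be the set of $\theta$ for which $\langle\phi,\theta\rangle$ is a transition kernel with $g$ absorbing. Note that $\theta^*\in\mathcal B$. If $\mathcal C_j\cap\mathcal B$ is empty, DEVI returns zero. Otherwise it starts from $V^{(0)}=0$ and iterates
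$$Q^{(i+1)}=c+\Big(1-\frac1{t_j}\Big)\min_{\theta\in\mathcal C_j\cap\mathcal B}\langle\theta,\phi_{V^{(i)}}\rangle,\qquad V^{(i+1)}=\min_aQ^{(i+1)}(\cdot,a).$$
It returns $(Q_j,V_j)=(Q^{(l)},V^{(l)})$ once $\|V^{(l)}-V^{(l-1)}\|_\infty<1/t_j$. The update is a minimum of $(1-1/t_j)$-Lipschitz maps in the supremum norm, so it is a contraction and DEVI stops. Its outputs are nonnegative.

## 5 Regret Bound of LEVIS

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.2 hold. Let $\delta\in(0,1)$ and $\lambda\ge1$, and run LEVIS with
$$\beta_t=B\sqrt{d\log\big(4(t^2+t^3B^2/\lambda)/\delta\big)}+\sqrt{\lambda d}.$$
Put $\bar B=\max\{B,\sqrt\lambda\}$ and $L=\log\frac{2Kd\bar B}{c_{\min}\delta}$. With probability at least $1-\delta$, all $K$ episodes end and
$$R_K=O\left(d\bar B\sqrt{\frac{B_\star K}{c_{\min}}}\,L+\frac{d^2\bar B^2}{c_{\min}}\,L^2\right).$$

**Remark 5.2.** Theorem 5.2 of Min et al. (2022) treats $\lambda$ as a constant, so that $\bar B=O(B)$. Its bound is $O(dB^{1.5}\sqrt{K/c_{\min}}\,L^2+d^2B^2L^2/c_{\min})$, which Theorem 5.1 implies.

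## 6 The Algorithm with Bernstein-type Bonus

LEVIS⁺ weights the regression (1) by estimated variances. Appendix A defines it and proves the following.

**Theorem 6.1.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, LEVIS⁺ satisfies
$$R_K=\tilde O\left(dB\sqrt K+\sqrt d\,B^{1.5}\sqrt{K/c_{\min}}+d^3B+dB^2/c_{\min}\right).$$

The first two terms dominate when $K\ge d^4+dB/c_{\min}$. This gives Theorem 6.1 of Min et al. (2022), which is stated for sufficiently large $K$.

## 7 Proof of the Main Result

### 7.1 A Master Theorem

**Theorem 7.1.** In the setting of Theorem 5.1, let $A=50d\bar B$ and $\ell_n=\log(4nB/\delta)$. With probability at least $1-\delta$, every finite $n\le T$ satisfies
$$C_n-KV^\star(s_{\rm init})\le A\ell_n\sqrt n.$$

*Proof of Theorem 5.1.* On this event, every finite $n\le T$ satisfies
$$c_{\min}n\le KB_\star+A\ell_n\sqrt n.\tag{2}$$
Since $\log u\le4u^{1/4}$, we have $\ell_n\le6(B/\delta)n^{1/4}$. So (2) gives $n^{1/4}\le(KB_\star+6AB/\delta)/c_{\min}$. Hence $T$ is finite and $\ell_T=O(L)$.

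At $n=T$, the quadratic inequality (2) gives $\sqrt T\le\sqrt{KB_\star/c_{\min}}+A\ell_T/c_{\min}$. Substitute this into $R_K\le A\ell_T\sqrt T$. ∎

### 7.2 Two Elementary Inequalities

A positive semidefinite matrix $M$ with eigenvalues $\mu_i$ satisfies $1+\sum_i\mu_i\le\prod_i(1+\mu_i)$. For $m\le n$, take $M=\Sigma_m^{-1/2}(\Sigma_n-\Sigma_m)\Sigma_m^{-1/2}$ to get
$$1+\sum_{t=m+1}^n\|x_t\|^2_{\Sigma_m^{-1}}\le\frac{\det\Sigma_n}{\det\Sigma_m}.\tag{3}$$

**Lemma 7.2.** Suppose $\mathbb E_t\eta_t=0$ and $\eta_t$ lies in a predictable interval of length $b$. Let $z_t$ be predictable. For fixed $n$ and $p\in(0,1)$, each of the following holds with probability at least $1-p$:
$$\sum_{t\le n}(2z_t\eta_t-z_t^2)\le\frac{b^2}2\log\frac1p,\qquad\quad \sum_{t\le n}\eta_t\le b\sqrt{n\log\frac1p}.$$

*Proof.* Hoeffding's (1963) lemma states that $\mathbb E_te^{u\eta_t}\le e^{u^2b^2/8}$. With $u=4z_t/b^2$, it shows that $\exp\big(\frac2{b^2}\sum_{t\le n}(2z_t\eta_t-z_t^2)\big)$ has mean at most $1$. Markov's inequality gives the first claim. The constant choice $z_t=b\sqrt{\log(1/p)/n}$ gives the second. ∎

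### 7.3 Analysis of DEVI and the Confidence Sets

**Lemma 7.3.** If $j\ge1$ and $\theta^*\in\mathcal C_j$, then $0\le V_j\le V^\star$ and $Q_j\ge c$. Moreover, at every $(s,a)$,
$$c+\mathbb PV_j-Q_j\le2\beta_{t_j}\|\phi_{V_j}\|_{\Sigma_{t_j}^{-1}}+2B/t_j.$$

*Proof.* If $0\le V^{(i)}\le V^\star$, then $c\le Q^{(i+1)}\le c+\mathbb PV^\star$, because $\theta^*$ is feasible. Thus $0\le V^{(i+1)}\le V^\star$, and induction gives the first two claims.

Let $\theta$ be the minimizer at $(s,a)$ in the last iteration. It defines a probability distribution, so the stopping rule gives
$$Q_j-c=(1-1/t_j)\langle\theta,\phi_{V^{(l-1)}}\rangle\ge\langle\theta,\phi_{V_j}\rangle-(B+1)/t_j.$$
Subtract this from $\mathbb PV_j=\langle\theta^*,\phi_{V_j}\rangle$, and apply Cauchy–Schwarz with $\|\theta^*-\theta\|_{\Sigma_{t_j}}\le2\beta_{t_j}$. ∎

Next, for the regression (1), define
$$\eta_t=y_t-\langle\theta^*,x_t\rangle,\qquad W_t=\|\hat\theta_t-\theta^*\|^2_{\Sigma_t},$$
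and the predictable quantities
$$w_t=\|x_t\|^2_{\Sigma_{t-1}^{-1}},\qquad h_t=\frac{w_t}{1+w_t},\qquad z_t=\frac{\langle x_t,\hat\theta_{t-1}-\theta^*\rangle}{1+w_t}.$$
The vector $S_t=\Sigma_t(\hat\theta_t-\theta^*)$ satisfies $S_t=S_{t-1}+\eta_tx_t$ and $W_t=\|S_t\|^2_{\Sigma_t^{-1}}$. The Sherman–Morrison formula therefore gives
$$W_t=\|S_t\|^2_{\Sigma_{t-1}^{-1}}-\frac{(x_t^\top\Sigma_{t-1}^{-1}S_t)^2}{1+w_t}=W_{t-1}+2z_t\eta_t-(1+w_t)z_t^2+h_t\eta_t^2.$$
Since $W_0\le\lambda d$, summing yields
$$W_n\le\lambda d+\sum_{t\le n}(2z_t\eta_t-z_t^2)+\sum_{t\le n}h_t\eta_t^2.\tag{4}$$

By (3), $h_t\le\log(1+w_t)\le\log(\det\Sigma_t/\det\Sigma_{t-1})$. If $\|x_t\|_2\le b\sqrt d$ for all $t\le n$, then AM–GM on the eigenvalues of $\Sigma_n$ gives
$$\sum_{t\le n}h_t\le\log\frac{\det\Sigma_n}{\lambda^d}\le d\log\Big(1+\frac{nb^2}\lambda\Big).\tag{5}$$

**Lemma 7.4.** With probability at least $1-\delta$, we have $\theta^*\in\mathcal C_j$ for all $j\ge1$, and $\sum_{t\le n}\eta_t\le\beta_n\sqrt n$ for all finite $n\le T$.

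*Proof.* Let $\eta'_t=\eta_t$ if step $t$ takes place and its value function is bounded by $B$, and let $\eta'_t=0$ otherwise. Set $z_t=0$ for $t>T$. These conditions are predictable, so Lemma 7.2 applies to $\eta'_t$ with $b=B$. Use both of its claims for every $n$, with $p=\delta/(4n^2)$. The total failure probability is at most $\pi^2\delta/12<\delta$.

On the remaining event, suppose that $V_0,\dots,V_{j-1}\le B$, as is true for $j=1$. Then $\eta'_t=\eta_t$ up to time $n=t_j$. By (4) and (5),
$$W_n\le\lambda d+\frac{B^2}2\log\frac{4n^2}\delta+B^2d\log\Big(1+\frac{nB^2}\lambda\Big)\le\beta_n^2.$$
So $\theta^*\in\mathcal C_j$, and Lemma 7.3 gives $V_j\le B$. By induction this holds for all $j$. Hence $\eta'_t=\eta_t$ at every step, and the second claim follows too. ∎

### 7.4 Proof of Theorem 7.1

Work on the event of Lemma 7.4, and fix a finite $n\le T$. Let $J$ be the number of epochs that meet $[n]$.

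**Regret decomposition.** Let $I=\{t_j+1,\dots,t_j+m\}$, with $m\ge1$, be the part of epoch $j$ inside $[n]$. For $t\in I$ we have $V_j(s_t)=Q_j(s_t,a_t)$, so
$$c_t=\underbrace{(c+\mathbb PV_j-Q_j)(s_t,a_t)}_{\Delta_t}+\big[V_j(s_t)-V_j(s'_t)\big]+\eta_t.$$

**Bounding the Bellman errors.** The last step of $I$ has $\Delta_t\le B$, since $Q_j\ge c$ and $V_j\le B$. This also covers epoch $0$.

If $m\ge2$, the update test did not fire at time $t_j+m-1$. By (3),
$$m-1<t_j\qquad\text{and}\qquad\sum_{t=t_j+1}^{t_j+m-1}\|x_t\|^2_{\Sigma_{t_j}^{-1}}<1.$$
Apply Lemma 7.3 and Cauchy–Schwarz to these $m-1$ steps, and add the last step. This gives
$$\sum_{t\in I}\Delta_t\le2\beta_n\sqrt m+3B.\tag{6}$$

**Bounding the telescoping sum.** Suppose that $k$ episodes begin in $I$. At the first step of $I$, $V_j(s_t)\le B$. Each later term $V_j(s_t)$ either cancels against $-V_j(s'_{t-1})$ or opens an episode. In the second case it is at most $V^\star(s_{\rm init})$, because $j\ge1$. The uncancelled terms $-V_j(s'_t)$ are nonpositive. So the brackets sum to at most $B+kV^\star(s_{\rm init})$.

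**Summing over epochs.** The lengths $m$ sum to $n$, and the counts $k$ sum to at most $K$. By Cauchy–Schwarz,
$$C_n-KV^\star(s_{\rm init})\le2\beta_n\sqrt{nJ}+4BJ+\sum_{t\le n}\eta_t.\tag{7}$$
The right side is at most $7\beta_n\sqrt{nJ}$, since $B\le\beta_n$ and $1\le J\le n$.

**Counting epochs.** The product $t_j\det\Sigma_{t_j}$ is at least $\lambda^d$ for $j=1$, and it at least doubles at each later update. Thus $2^{J-2}\le n\det\Sigma_n/\lambda^d$, and (5) gives
$$J\le\log_2(4n)+d\log_2(1+nB^2/\lambda)\le5d\ell_n.$$
Also $\beta_n\le3\bar B\sqrt{d\ell_n}$. Therefore $7\beta_n\sqrt{nJ}\le50d\bar B\ell_n\sqrt n$. ∎

## 8 Conclusions

The update rule of LEVIS bounds the Bellman error of each epoch directly, and a scalar exponential inequality controls both the estimation error and the trajectory noise. These two facts prove the main regret bound of Min et al. (2022). We did not revisit their lower bound or their reduction for general costs. It would be interesting to know whether the near-minimax bound of Di et al. (2023) has an equally short proof.

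## A The Bernstein-type Algorithm

### A.1 Description of LEVIS⁺

Set $\lambda=1/B^2$ and $\iota_t=\log(32t^4/\delta)$. The radii of Min et al. (2022) are
$$\begin{aligned}
\hat\beta_t&=8\sqrt{d\iota_t\log(1+t/\lambda)}+4\sqrt d\,\iota_t+\sqrt{\lambda d},\\
\check\beta_t&=8d\sqrt{\iota_t\log(1+t/\lambda)}+4\sqrt d\,\iota_t+\sqrt{\lambda d},\\
\tilde\beta_t&=8B^2\sqrt{d\iota_t\log(1+tB^4/(d\lambda))}+4B^2\iota_t+\sqrt{\lambda d}.
\end{aligned}$$

Let $V$ denote the value function used at step $t$, and let $\phi_t=\phi_V(s_t,a_t)$. LEVIS⁺ is LEVIS with radius $\hat\beta_t$ and with data $x_t=\phi_t/\sigma_t$, $y_t=V(s'_t)/\sigma_t$.

To choose $\sigma_t$, it runs a second regression of the form (1) on $\tilde x_t=\phi_{V^2}(s_t,a_t)$ and $\tilde y_t=V(s'_t)^2$. All quantities of this regression carry a tilde. The weights are defined by
$$\begin{aligned}
\hat v_t&=[\langle\tilde x_t,\tilde\theta_{t-1}\rangle]_{[0,B^2]}-\big([\langle\phi_t,\hat\theta_{t-1}\rangle]_{[0,B]}\big)^2,\\
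E_t&=\min\{B^2,2B\check\beta_t\|\phi_t\|_{\Sigma_{t-1}^{-1}}\}+\min\{B^2,\tilde\beta_t\|\tilde x_t\|_{\tilde\Sigma_{t-1}^{-1}}\},\\
\sigma_t^2&=\max\{B^2/d,\ \hat v_t+E_t\}.
\end{aligned}$$
Note that $\sigma_t^2\le3B^2$. Inequalities (3)–(5) hold for both regressions, and Lemma 7.3 holds with $\hat\beta$ in place of $\beta$. Write $v_t=\mathbb PV^2(s_t,a_t)-(\mathbb PV(s_t,a_t))^2$ for the true variance.

### A.2 Analysis of the Confidence Sets

We use one more scalar bound, a standard form of Freedman's inequality (cf. Beygelzimer et al., 2011). If $X_t\le b$ and $\mathbb E_tX_t=0$, then with probability at least $1-p$,
$$\sum_{t\le n}X_t\le b^{-1}\sum_{t\le n}\mathbb E_tX_t^2+b\log(1/p).\tag{8}$$
Indeed, $e^u\le1+u+u^2$ for $u\le1$ gives $\mathbb E_te^{X_t/b}\le e^{\mathbb E_tX_t^2/b^2}$. Markov's inequality then applies as in Lemma 7.2.

**Lemma A.1.** With probability at least $1-\delta$, every finite $n\le T$ satisfies $W_n\le\hat\beta_n^2$, $|\hat v_n-v_n|\le E_n$, and
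$$\sum_{t\le n}\sigma_t\eta_t\le B\sqrt{n\iota_n},\qquad-\sum_{t\le n}\tilde\eta_t\le B^2\sqrt{n\iota_n}.\tag{9}$$

*Proof.* Call $t$ *valid* if $t\le T$ and, for all $1\le i<t$, both $W_i\le\hat\beta_i^2$ and $\tilde W_i\le\tilde\beta_i^2$. Validity is predictable. Recall also that $W_0,\tilde W_0\le\lambda d$.

At a valid step, Lemma 7.3 gives $0\le V\le B$. Clipping can then only reduce the errors in the two moments, so Cauchy–Schwarz and $\hat\beta_t\le\check\beta_t$ give $|\hat v_t-v_t|\le E_t$. Hence $\sigma_t^2\ge v_t$, and
$$|\eta_t|\le\sqrt d,\qquad\mathbb E_t\eta_t^2\le1,\qquad|z_t|\le\frac{\hat\beta_t\sqrt{w_t}}{1+w_t}\le\frac{\hat\beta_t}2.$$

For each $n$, set all summands at invalid steps to zero and take $p=e^{-\iota_n}$. We obtain five bounds on sums over $t\le n$.

- Apply (8) to $X_t=2z_t\eta_t$ with $b=\sqrt d\,\hat\beta_n\ge4$. This gives $\sum(2z_t\eta_t-z_t^2)\le\sqrt d\,\hat\beta_n\iota_n$.
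- Apply (8) to $X_t=h_t(\eta_t^2-\mathbb E_t\eta_t^2)$ with $b=d$. Since $\mathbb E_tX_t^2\le dh_t$, this gives $\sum h_t\eta_t^2\le2\sum h_t+d\iota_n$.
- Lemma 7.2 gives $\sum(2\tilde z_t\tilde\eta_t-\tilde z_t^2)\le B^4\iota_n/2$ and the two bounds (9).

The total failure probability is at most $\sum_n5\delta/(32n^4)<\delta$.

On the remaining event, suppose that step $n$ is valid, so that all earlier steps are valid too. We have $\|x_t\|_2\le d$ and $\|\tilde x_t\|_2\le B^2\sqrt d$. By (5), the sums $\sum h_t$ and $\sum\tilde h_t$ are at most $\min\{n,d\log(1+du)\}$, with $u=n/\lambda$ and $u=nB^4/(d\lambda)$ respectively. In both cases $u\ge n/d$, and therefore
$$\min\{n,d\log(1+du)\}\le2d\iota_n\log(1+u).$$
To see this, use $n/d\le2\log(1+n/d)$ when $n\le d$. When $n>d$, use $1+du\le n(1+u)$ and $\log n\le\iota_n\log(1+u)$.

Now (4) gives
$$\begin{aligned}
W_n&\le\lambda d+\sqrt d\,\hat\beta_n\iota_n+d\iota_n+4d\iota_n\log(1+n/\lambda)\le\hat\beta_n^2,\\
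\tilde W_n&\le\lambda d+B^4\iota_n/2+2B^4d\iota_n\log(1+nB^4/(d\lambda))\le\tilde\beta_n^2.
\end{aligned}$$
For the first line, let $r_1,r_2,r_3$ be the three summands of $\hat\beta_n$. The middle expression equals $r_3^2+\hat\beta_nr_2/4+(r_1^2+r_2^2)/16$, which is at most $\hat\beta_n(r_1+r_2+r_3)$.

So step $n+1$ is valid if it takes place. By induction, every step is valid. ∎

### A.3 Proof of Theorem 6.1

Work on the event of Lemma A.1, fix a finite $n\le T$, and put $\Gamma=\sum_{t\le n}\sigma_t^2$. The symbol $\lesssim$ hides constants and fixed powers of $\log(4ndB/\delta)$.

**Regret decomposition.** Repeat Section 7.4. Since $\phi_t=\sigma_tx_t$, Cauchy–Schwarz now gives (6) with $\sum_{t\in I}\sigma_t^2$ in place of $m$. The epoch count gives $J\lesssim d$. Thus (7) becomes
$$C_n-KV^\star(s_{\rm init})\le2\hat\beta_n\sqrt{J\Gamma}+4BJ+\sum_{t\le n}\sigma_t\eta_t\lesssim d\sqrt\Gamma+Bd+B\sqrt n.\tag{10}$$

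**Total variance.** The DEVI update is monotone and $V^{(1)}\ge V^{(0)}$, so its iterates increase. Since $\theta^*$ is feasible, this gives $Q_j\le c+\mathbb PV_j$ for $j\ge1$. Hence
$$V(s_t)^2-(\mathbb PV(s_t,a_t))^2\le2Bc_t\qquad(t\ge2).$$
For $t=1$ the left side is at most $1$. Substituting $\mathbb PV^2(s_t,a_t)=V(s'_t)^2-\tilde\eta_t$, we obtain
$$\sum_{t\le n}v_t\le1+2BC_n+\sum_{t\le n}\big[V(s'_t)^2-V(s_t)^2\big]-\sum_{t\le n}\tilde\eta_t.$$
Either $s'_t=s_{t+1}$ or $V(s'_t)=V(g)=0$, so the brackets sum to at most $B^2$ in each epoch. By (9),
$$\sum_{t\le n}v_t\lesssim BC_n+B^2d+B^2\sqrt n.$$

**Sum of the weights.** We have $\min\{1,w_t\}\le2h_t$, and likewise for $\tilde w_t$. Together with $\sigma_t^2\le3B^2$, this gives $E_t\lesssim B^2d\,(h_t^{1/2}+\tilde h_t^{1/2})$. By (5) and Cauchy–Schwarz, $\sum_{t\le n}E_t\lesssim B^2d^{3/2}\sqrt n$.

Now $\sigma_t^2\le B^2/d+v_t+2E_t$ and $d^{3/2}\sqrt n\le n/d+d^4$. Therefore
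$$\Gamma\lesssim B^2n/d+BC_n+B^2d^4.$$

**Bounding the regret.** Insert this into (10) and use $n\le C_n/c_{\min}$. With $\alpha=B\sqrt{d/c_{\min}}+d\sqrt B$, we get
$$C_n-KV^\star(s_{\rm init})\lesssim\alpha\sqrt{C_n}+Bd^3.$$
It follows that $c_{\min}n\le C_n\lesssim KB+\alpha^2+Bd^3$ for every finite $n\le T$. The hidden factor is polylogarithmic in $n$, so $T$ is finite and bounded by a polynomial in $K,d,B,1/c_{\min},1/\delta$. Taking $n=T$ gives
$$R_K=\tilde O\big(\alpha\sqrt{KB}+\alpha^2+Bd^3\big),$$
which is the claimed bound. ∎
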